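# A sharp global convergence condition for the inexact Uzawa algorithms for nonlinear saddle-point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two inexact Uzawa algorithms of Li, Huang and Li for saddle-point systems with a strongly monotone nonlinear block. Let $\delta$ be the relative accuracy of the inner solver, and let $[\mu,\lambda]$ contain the spectra of the preconditioned Schur complements formed with the symmetric parts. Assume that, in energy norms, every Jacobian lies within $\omega$ of every matrix that the algorithm inverts. We prove linear convergence from every starting point when $D=4-(1+\delta)(2+2\omega+\lambda)>0$, and we show that this condition cannot be weakened. The Jacobians may be nonsymmetric, and the energy norm may change at each step. The condition involves neither $\mu$ nor the size of the skew-symmetric part. For symmetric matrices the worst-case convergence factor is $1-\Theta(\min\{D,\mu\})$. If the Jacobian is continuous at the solution, $\delta<(2-\lambda)/(2+\lambda)$ suffices for local convergence.

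*Mathematics subject classification*: primary 65H10; secondary 65F10.

*Keywords and phrases*: inexact Uzawa algorithm, nonlinear saddle-point problems, global convergence, sharp convergence condition, variable energy norm.

## 1. Introduction

We consider the iterative solution of

$$F(x)+B^Ty=f,\qquad Bx-Cy=g. \tag{1.1}$$

Here $F:\mathbb R^n\to\mathbb R^n$ is Lipschitz, strongly monotone and everywhere differentiable, $B\in\mathbb R^{m\times n}$ has full row rank, and $C$ is symmetric positive semi-definite. Such systems are the optimality conditions of linearly constrained convex programs, and they also come from mixed discretizations of nonlinear differential equations. The case $F(x)=Ax$ is the linear saddle-point problem.

Inexact forms of Uzawa's method [1] for the linear problem were analysed by Elman and Golub [11] and by Bramble, Pasciak and Vassilev [5]. For symmetric $A$, the accuracy required of the inner solver was later relaxed by Hu and Zou [12] and Bacuta [2, 3]; see also Ito, Xiang and Zou [15]. With a properly scaled Schur complement preconditioner, any relative inner error $\delta<1/3$ is enough. Nonsymmetric linear problems were treated in [6, 7], with tolerances that depend on the nonsymmetry and on the quality of the preconditioner.

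For nonlinear $F$, Chen [9] and Hu and Zou [13] studied methods that solve a nonlinear subproblem at each step. Li, Huang and Li [17] replaced the subproblem by a single Newton step, computed exactly or with relative error $\delta$. Their convergence conditions [17, Theorems 3.4 and 3.5] can be rearranged as

$$(1+\delta)\Big(2+2\omega_0+\frac{2}{2-\theta}\Big)<4,\qquad \theta=\Big(2-\frac{2(1-\gamma)}{\alpha^2}\Big)^{1/2}. \tag{1.2}$$

In this formula $\omega_0$ bounds the linearization error, $\alpha\ge1$ measures the nonsymmetry of the Jacobian, and $[1-\gamma,1]$ contains the spectrum of the preconditioned Schur complement. Condition (1.2) forces $\gamma<1/2$ and $\alpha^2<2$, even for exact inner solves. The result is local [17, Remark 3.6]. It rests on a one-step estimate in the norm of the current Jacobian, which can be iterated if the matrix is frozen or if the Jacobian is continuous at the solution.

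Further sufficient conditions in the energy norm were given by Huang and Ma [14]. Related nonlinear iterations are analysed by Song, Yuan and Yue [18], Chen and Wei [8] and Badea [4].

In this paper we allow the spectrum to lie in any interval $[\mu,\lambda]\subset(0,2)$. Under a uniform bound $\omega$ on the variation of the Jacobian, stated in (2.6), we prove that the algorithms of [17] converge linearly from every starting point if

$$D:=4-(1+\delta)(2+2\omega+\lambda)>0. \tag{1.3}$$

With the scaling $\lambda=1$ of [17], this reads $\delta<(1-2\omega)/(3+2\omega)$. It has the form that (1.2) takes in the ideal case $\theta=0$, but it holds for every $\gamma$ and every $\alpha$. We show that (1.3) is sharp, and for symmetric matrices we determine the worst-case rate up to an absolute constant. The case $\omega=0$ extends the threshold $1/3$ to all linear problems with a positive-definite, possibly nonsymmetric, leading block.

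When the matrices vary, (2.6) is stronger than the linearization bound of [17]. Nevertheless, our results contain (1.2) in both situations mentioned above (Corollary 3.7 and Remark 3.9). Under a uniform form of the linearization bound alone, we also prove global convergence for every $\gamma$ (Theorem 3.8). The condition in that theorem is not claimed to be sharp, and it does not contain (1.2) when $\theta$ is small.

The proof uses a Lyapunov function built from the steps rather than the errors. Working with the residual of the first equation goes back to [2, 12], and measuring progress by Newton corrections is standard [10]. The new point is an estimate in which neither the skew-symmetric part nor the change of norm lowers the threshold.

Section 2 gives the algorithms and assumptions, and Section 3 contains the analysis. In Section 4 we apply the results to the test problem of [17], which (1.2) does not cover.

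## 2. Algorithms

For a square matrix $A$, put $A_s=\frac12(A+A^T)$. We call $A$ positive-definite if $A_s$ is. For symmetric positive-definite $G$, put $\|v\|_G=(Gv,v)^{1/2}$. Inequalities between symmetric matrices refer to their quadratic forms. For positive-definite $A$ and $A'$, define

$$\|G\|_{A,A'}=\sup_{u,v\ne0}\frac{(Gu,v)}{\|u\|_{A_s}\|v\|_{A'_s}}.$$

The map $F$ is invertible, and $y\mapsto Cy-BF^{-1}(f-B^Ty)$ is continuous and strongly monotone. Hence (1.1) has exactly one solution $(x,y)$.

Let $Q_B$ be symmetric positive-definite. At step $i$ the algorithms use a matrix $A_i$ from a set $\mathcal A$ of positive-definite matrices, and we write $H_i=(A_i)_s$. The choice in [17] is $A_i=F'(x_i)$. We also allow approximate Jacobians, including a frozen matrix, for which $\mathcal A=\{A\}$.

**Algorithm 1.** Starting from $(x_0,y_0)$, compute for $i=0,1,\dots$

$$\begin{cases}x_{i+1}=x_i+A_i^{-1}(f-F(x_i)-B^Ty_i),\\ y_{i+1}=y_i+Q_B^{-1}(Bx_{i+1}-Cy_i-g).\end{cases}\tag{2.1}$$

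**Algorithm 2.** Starting from $(x_0,y_0)$, compute for $i=0,1,\dots$

$$\begin{cases}x_{i+1}=x_i+\phi_i(f-F(x_i)-B^Ty_i),\\ y_{i+1}=y_i+Q_B^{-1}(Bx_{i+1}-Cy_i-g),\end{cases}\tag{2.2}$$

where the possibly nonlinear inner solvers $\phi_i$ satisfy, for some $\delta\in[0,1)$,

$$\|\phi_i(v)-A_i^{-1}v\|_{H_i}\le\delta\|A_i^{-1}v\|_{H_i}. \tag{2.3}$$

Algorithm 1 is the case $\delta=0$.

The analysis uses constants $\alpha\ge1$, $0<\mu\le\lambda<2$ and $\omega\ge0$ such that, for all $A,A'\in\mathcal A$ and $u,v,\xi\in\mathbb R^n$,

$$(Au,v)\le\alpha\|u\|_{A_s}\|v\|_{A_s}, \tag{2.4}$$

$$\mu Q_B\le B(A_s)^{-1}B^T+C\le\lambda Q_B, \tag{2.5}$$

$$\|F'(\xi)-A\|_{A,A'}\le\omega,\qquad \|F'(\xi)-A\|_{A',A}\le\omega. \tag{2.6}$$

Conditions (2.3)–(2.5) are those of [17], where $\mu=1-\gamma$ and $\lambda=1$. In place of (2.6), that paper uses the linearization bound

$$\|A_i^{-1}(F(x_i+u)-F(x_i))-u\|_{H_i}\le\omega_0\|u\|_{H_i}. \tag{2.7}$$

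Integration along a segment shows that (2.6) implies (2.7) with $\omega_0=\omega$. For symmetric Jacobians, Lemma 3.1 identifies (2.6) with a Hessian stability condition of the kind used for Newton's method in [16].

## 3. Convergence analysis of the Uzawa algorithms

Let $(w_i,\eta_i)$ be the step that Algorithm 1 would take from $(x_i,y_i)$:

$$w_i=A_i^{-1}(f-F(x_i)-B^Ty_i),\qquad \eta_i=Q_B^{-1}\big(B(x_i+w_i)-Cy_i-g\big).$$

Put

$$b_i=\|w_i\|_{H_i},\qquad d_i=x_{i+1}-x_i-w_i,\qquad p_i=y_{i+1}-y_i,\qquad v_i=w_{i+1}+d_i.$$

Then (2.3) gives $\|d_i\|_{H_i}\le\delta b_i$, and the definitions give

$$\eta_i=p_i-Q_B^{-1}Bd_i,\qquad \eta_{i+1}-\eta_i=Q_B^{-1}(Bv_i-Cp_i), \tag{3.1}$$

$$A_{i+1}v_i+B^Tp_i=A_iw_i+A_{i+1}d_i-\big(F(x_{i+1})-F(x_i)\big). \tag{3.2}$$

For $D>0$, define the Lyapunov function $V_i$ and the factor $\rho\in(0,1)$ by

$$V_i=\|\eta_i\|_{Q_B}^2+\Big(1-\frac\lambda2\Big)(1-\delta)b_i^2,\qquad \frac1{1-\rho^2}=\frac4D+\frac{12}{\mu}+\frac{16(\alpha^2-1)}{D\mu}. \tag{3.3}$$

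We begin with three lemmas.

**Lemma 3.1.** *Suppose that all Jacobians of $F$ are symmetric and that $\mathcal A=\{F'(\xi):\xi\in\mathbb R^n\}$. Then (2.6) holds if and only if*

$$F'(\xi)\le(1+\omega)F'(\xi')\quad\text{for all }\xi,\xi'. \tag{3.4}$$

*Proof.* Taking $A'=A$ in (2.6) gives (3.4). Conversely, assume (3.4) and let $J,A,A'\in\mathcal A$. Each eigenvalue $t$ of $A^{-1}J$ lies in $[(1+\omega)^{-1},1+\omega]$, so $(t-1)^2/t\le\omega^2/(1+\omega)$. Since $(A')^{-1}\le(1+\omega)J^{-1}$,

$$(J-A)(A')^{-1}(J-A)\le(1+\omega)(J-A)J^{-1}(J-A)\le\omega^2A.$$

This is the first inequality in (2.6). The second follows by transposition. □

The next lemma controls the passage from $H_i$ to $H_{i+1}$. The inner error $d_i$ can be larger than $\delta b_i$ in the new norm, so we estimate a shifted vector instead.

**Lemma 3.2.** *Assume (2.3) and (2.6). For each $i$ there are vectors $r,e$ and a number $\varepsilon$ with $0\le\varepsilon\le\frac12\omega(1+\delta)b_i$ such that*

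$$\begin{gathered}A_{i+1}v_i+B^Tp_i=r-e,\qquad \|e\|_{H_{i+1}^{-1}}\le\varepsilon,\qquad \|r\|_{H_{i+1}^{-1}}\le\omega(1+\delta)b_i-\varepsilon,\\ \big\|d_i+\tfrac12H_{i+1}^{-1}e\big\|_{H_{i+1}}\le\delta b_i+\tfrac12\varepsilon.\end{gathered}\tag{3.5}$$

*Proof.* Let $J=\int_0^1F'(x_i+t(x_{i+1}-x_i))\,dt$. Then $F(x_{i+1})-F(x_i)=J(w_i+d_i)$, and by convexity (2.6) holds with $J$ in place of $F'(\xi)$. Put

$$r=(A_i-J)w_i,\qquad e=(J-A_{i+1})d_i,\qquad \varepsilon=\omega\delta b_i.$$

The identity in (3.5) is (3.2). The two inequalities in (2.6) give, respectively, $\|J-A_i\|_{A_i,A_{i+1}}\le\omega$ and $\|J-A_{i+1}\|_{A_i,A_{i+1}}\le\omega$. These yield the bounds on $r$ and $e$.

Finally, $(e,d_i)=(Jd_i,d_i)-\|d_i\|_{H_{i+1}}^2$, and $J_s\le(1+\omega)H_i$ by (2.6). Therefore

$$\big\|d_i+\tfrac12H_{i+1}^{-1}e\big\|_{H_{i+1}}^2=(Jd_i,d_i)+\tfrac14\|e\|_{H_{i+1}^{-1}}^2\le\Big(1+\omega+\frac{\omega^2}4\Big)\delta^2b_i^2=\Big(\delta b_i+\frac\varepsilon2\Big)^2.\qquad\square$$

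**Lemma 3.3.** *Assume (2.4) and (2.5), and let $\omega,\delta\ge0$ be any numbers for which $D>0$. Suppose that $\|d_i\|_{H_i}\le\delta b_i$ and that the conclusion of Lemma 3.2 holds at step $i$. Then $V_{i+1}\le\rho^2V_i$.*

*Proof.* Drop the index $i$ from $b,d,p,v$, and put

$$\beta=\omega(1+\delta)+\lambda\delta,\qquad q=\frac{2\beta}{2-\lambda},\qquad t=1-\delta.$$

Then $D=(2-\lambda)(t-q)$. In particular, $0\le q<t\le1$ and $D\le2-\lambda$. Applying (2.5) to $A_i$ gives $\|Bd\|_{Q_B^{-1}}\le\sqrt\lambda\,\delta b$.

After the changes of coordinates $x\mapsto H_{i+1}^{1/2}x$ and $y\mapsto Q_B^{1/2}y$, we may assume that $H_{i+1}=I$ and $Q_B=I$. Thus $A_{i+1}=I+K$ with $K^T=-K$, and $\|K\|^2\le\alpha^2-1$ by (2.4).

*Step 1: an energy identity.* Embed $\mathbb R^n$ in $\mathbb R^{n+m}$ by appending zeros, and put

$$L=(B,\,-C^{1/2}),\qquad u=\begin{pmatrix}v\\ C^{1/2}p\end{pmatrix},\qquad \zeta=\eta_{i+1}+\eta_i.$$

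By (2.5), $\mu I\le LL^T\le\lambda I$. By (3.1) and (3.5),

$$\eta_{i+1}-\eta_i=Lu,\qquad \zeta=2p-2Bd+Lu,\qquad L^Tp=r-e-u-Kv.$$

It follows that

$$L^T\zeta=h-2Kv,\quad\text{where}\quad h=P-2u-2e,\quad P=2r-2L^TBd+L^TLu. \tag{3.6}$$

Since $(Kv,u)=(Kv,v)=0$,

$$\|\eta_{i+1}\|^2-\|\eta_i\|^2=(L^T\zeta,u)=(h,u). \tag{3.7}$$

*Step 2: estimates for $(h,u)$ and $\|h\|$.* Put $u'=u+e/2$, $N=\|u'\|$ and $M=N+\varepsilon/2$. Then $\|u\|\le M$, and the last inequality in (3.5) gives

$$b_{i+1}=\|v-d\|\le\|v+e/2\|+\|d+e/2\|\le M+\delta b. \tag{3.8}$$

Moreover,

$$\|P\|\le\bar P:=2\beta b-2\varepsilon+\lambda M,$$

and $\bar P\ge2\varepsilon$ because $2\varepsilon\le\omega(1+\delta)b$. Write $P=\bar Pa$ with $\|a\|\le1$. Define the nonnegative numbers

$$s_1=N-(a,u'),\qquad s_2=\varepsilon+(a,e),\qquad S=\bar P\,(s_1+s_2/2),$$

and set

$$\bar h=\bar P+\varepsilon-2N=(2-\lambda)(qb-M),\qquad W=S+\frac{\bar h^2}{2(2-\lambda)}.$$

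Using $h=\bar Pa-2u'-e$ and $u=u'-e/2$, we obtain

$$\begin{aligned}(h,u)&=\bar PM-S-2N^2+\tfrac12\|e\|^2\\ &\le\bar PM-S-(2N-\varepsilon)M\\ &=\bar hM-S=\Big(1-\frac\lambda2\Big)(q^2b^2-M^2)-W.\end{aligned}\tag{3.9}$$

Next, write $h=\big((\bar P+\varepsilon)a-2u'\big)-(\varepsilon a+e)$. Expanding the squares gives

$$\|(\bar P+\varepsilon)a-2u'\|^2\le\bar h^2+4(\bar P+\varepsilon)s_1,\qquad \|\varepsilon a+e\|^2\le2\varepsilon s_2.$$

Since $\varepsilon\le\bar P/2$,

$$\|h\|^2\le2\bar h^2+12\bar Ps_1+2\bar Ps_2\le12W. \tag{3.10}$$

*Step 3: decrease of $V_i$.* As $t+\delta=1$, convexity and (3.8) give $tb_{i+1}^2\le M^2+t\delta b^2$. Combining this with (3.7) and (3.9),

$$V_i-V_{i+1}\ge\Big(1-\frac\lambda2\Big)(t^2-q^2)b^2+W\ge X:=\tfrac12Dtb^2+W. \tag{3.11}$$

*Step 4: comparison of $V_i$ with $X$.* We have $M\le tb+|\bar h|/(2-\lambda)$. By the Cauchy–Schwarz inequality,

$$M^2\le\Big(\frac{2t}D+\frac2{2-\lambda}\Big)X\le\frac{4X}D.$$

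From (3.6) and (3.10),

$$\mu\|\zeta\|^2\le\|L^T\zeta\|^2\le24X+8(\alpha^2-1)M^2.$$

Since $2\eta_i=\zeta-Lu$, it follows that

$$\|\eta_i\|^2\le\tfrac12\|\zeta\|^2+\tfrac12\lambda M^2\le\Big(\frac{12}\mu+\frac{16(\alpha^2-1)}{D\mu}+\frac{2\lambda}D\Big)X.$$

Also $(1-\lambda/2)tb^2\le(2-\lambda)X/D$. Adding these bounds and using $2+\lambda\le4$, we get $(1-\rho^2)V_i\le X$. The lemma now follows from (3.11). □

We can now state the convergence theorems for the two algorithms.

**Theorem 3.4.** *Assume (2.4)–(2.6) and $2\omega+\lambda<2$. Then Algorithm 1 converges linearly to $(x,y)$ from every initial pair, and (3.12) below holds with $\delta=0$. In particular, for $\lambda=1$ it suffices that $\omega<1/2$.*

**Theorem 3.5.** *Assume (2.3)–(2.6) and*

$$(1+\delta)(2+2\omega+\lambda)<4.$$

*Then Algorithm 2 converges to $(x,y)$ from every initial pair. With $V_i$ and $\rho$ as in (3.3),*

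$$V_{i+1}\le\rho^2V_i,\qquad \|x_i-x\|_{H_0}+\|y_i-y\|_{Q_B}\le c\,\rho^iV_0^{1/2}, \tag{3.12}$$

*where $c$ depends only on $\omega,\delta,\lambda$ and $\rho$.*

*Proof of Theorems 3.4 and 3.5.* It suffices to prove the second theorem. Lemmas 3.2 and 3.3 give the first inequality in (3.12).

Since $D>0$, we have $\omega<1$. By (2.6), $(1-\omega)H_i\le F'(x)_s\le(1+\omega)H_i$, so

$$H_j\le\frac{1+\omega}{1-\omega}H_i\quad\text{for all }i,j.$$

By (2.3), (2.5) and (3.1),

$$\|x_{i+1}-x_i\|_{H_i}\le(1+\delta)b_i,\qquad \|p_i\|_{Q_B}\le\|\eta_i\|_{Q_B}+\sqrt\lambda\,\delta b_i.$$

Both right-hand sides are at most a constant multiple of $\rho^iV_0^{1/2}$. Summing the geometric series shows that the iterates converge, and gives the stated bound on their distance to the limit.

Finally, $f-F(x_i)-B^Ty_i=A_iw_i$ tends to zero, because $\|A_iw_i\|_{H_i^{-1}}\le\alpha b_i$. So does $Bx_{i+1}-Cy_i-g=Q_Bp_i$. Hence the limit is $(x,y)$. □

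The next theorem shows that the condition is exact, and that the rate has the correct order when $\alpha=1$.

**Theorem 3.6.** *Fix $0<\mu\le\lambda<2$ and $\omega,\delta\in[0,1)$. Call a run of Algorithm 2 on a problem (1.1) admissible if (2.3)–(2.6) hold with these constants, with $\alpha=1$, and with some set $\mathcal A$ containing all the $A_i$.*

*(i) If $D\le0$, there is an admissible run with a frozen matrix that is a nonconstant cycle of period two. If $D<0$, there is a problem that has admissible cycles with $A_i=F'(x_i)$ in every neighbourhood of its solution.*

*(ii) If $D>0$, let $\rho_*$ be the supremum of $\limsup_i(\|x_i-x\|+\|y_i-y\|)^{1/i}$ over all admissible runs. Then*

$$\tfrac1{32}\min\{D,\mu\}\le1-\rho_*\le\min\{D,\mu\}.$$

*The same bounds hold if only runs with $A_i=F'(x_i)$ are counted.*

*Proof.* Take $n=m=1$, $B=\sqrt\lambda$, $Q_B=1$, $C=f=g=0$ and $\mathcal A=\{1\}$. For $s\in(0,1]$, put

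$$\kappa=1+s\omega,\qquad \tau=1+s\delta,\qquad \phi_i(v)=\tau v,\qquad D_s=4-\tau(2\kappa+\lambda).$$

For $F(\xi)=\kappa\xi$, every run is admissible. The iteration is linear, with characteristic polynomial

$$z^2-(2-\tau\kappa-\tau\lambda)z+1-\tau\kappa.$$

The constant term is nonpositive, so the roots are real and satisfy $z_-\le0\le z_+$. Evaluation at $-1$ gives $(1+z_-)(1+z_+)=D_s$. Thus $z_-=-1$ if $D_s=0$, and $1-D_s\le|z_-|<1$ if $D_s>0$. An eigenvector for $z_-$ has nonzero first component. Hence, for any $x_0$, a suitable $y_0$ gives $(x_i,y_i)=z_-^i(x_0,y_0)$.

For $s<1$ we can reproduce such runs with true derivatives. If $\omega=0$, the linear map already does this. Otherwise $\kappa<1+\omega$, and we choose a smooth $\psi$ supported in $[-1,1]$ with

$$\psi(0)=0,\qquad \psi'(0)=1,\qquad -\frac{1+\omega-\kappa}{\kappa-1}\le\psi'\le1.$$

Given $\ell\in(0,1)$, put $\epsilon_k=(1-\ell)\ell^{2k}/3$. Let $F$ be the odd function given for $\xi\ge0$ by

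$$F(\xi)=\kappa\xi-(\kappa-1)\sum_{k\ge0}\epsilon_k\,\psi\Big(\frac{\xi-\ell^k}{\epsilon_k}\Big).$$

The summands have disjoint supports, and $F(\xi)=\kappa\xi+O(\xi^2)$ near zero. So $F$ is everywhere differentiable, and

$$1\le F'\le1+\omega,\qquad F(\pm\ell^k)=\pm\kappa\ell^k,\qquad F'(\pm\ell^k)=1.$$

Any run of the linear example whose $x_i$ all lie in $\{\pm\ell^k:k\ge0\}$ is therefore an admissible run for this $F$, with $A_i=F'(x_i)$.

For (i), note that $D_s\to2-\lambda>0$ as $s\to0$, and that $D_1=D$. Choose $s$ with $D_s=0$. The linear example then has a cycle. If $D<0$, then $s<1$, and $\ell=1/2$, $x_0=2^{-k}$ give arbitrarily small cycles with true derivatives.

For (ii), Theorem 3.5 gives $1-\rho_*\ge(1-\rho^2)/2\ge\min\{D,\mu\}/32$. For $s<1$ with $z_-\ne0$, take $\ell=|z_-|$ and $x_0=1$. This gives $\rho_*\ge1-D_s$, an inequality that is trivial if $z_-=0$. Letting $s\to1$ gives $\rho_*\ge1-D$. Finally, $F(\xi)=\xi$ and $B=\sqrt\mu$ with exact inner solves give $y_{i+1}=(1-\mu)y_i$. Hence $\rho_*\ge1-\mu$. □

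In the nonlinear examples one may also take $\mathcal A$ to be the set of all derivatives of $F$, provided that $\mu\le\lambda/(1+\omega)$.

Near the solution, continuity of the Jacobian can replace (2.6).

**Corollary 3.7.** *Suppose that $F'$ is continuous at $x$ and that $B(F'(x)_s)^{-1}B^T+C\le\lambda Q_B$ with $\lambda<2$. If (2.3) holds with*

$$\delta<\frac{2-\lambda}{2+\lambda},$$

*then Algorithm 2 with $A_i=F'(x_i)$ converges linearly from every initial pair close enough to $(x,y)$. If $F$ is linear, it converges from every initial pair. The bound on $\delta$ cannot be increased.*

*Proof.* Choose $\lambda'>\lambda$ and $\omega>0$ with $(1+\delta)(2+2\omega+\lambda')<4$. For a small ball $U$ centred at $x$, the set $\mathcal A=\{F'(\xi):\xi\in U\}$ satisfies (2.4) and (2.5) with $\lambda'$ and some $\alpha,\mu$. It also satisfies (2.6) for $\xi\in U$.

Lemma 3.2 uses (2.6) only on the segment from $x_i$ to $x_{i+1}$. Thus, if $x_0,\dots,x_i\in U$, then $V_j\le\rho^{2j}V_0$ for $j\le i$. This gives $\|x_{i+1}-x_0\|\le c'V_0^{1/2}$ with $c'$ independent of $i$ and of the initial pair. Since $V_0\to0$ as $(x_0,y_0)\to(x,y)$, induction keeps all the $x_i$ in $U$ when the initial pair is close enough. The proof of Theorem 3.5 then applies. The last two assertions are Theorems 3.5 and 3.6 with $\omega=0$. □

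Lemma 3.3 also gives a global result when only (2.7) is available.

**Theorem 3.8.** *Assume (2.3)–(2.5), and assume (2.7) for all $i$ and all $u\in\mathbb R^n$. Suppose that $\nu=\alpha\omega_0<1$, and put $\chi=\big((1+\nu)/(1-\nu)\big)^{1/2}$. If*

$$(2+\lambda)(1+\chi\delta)+2\nu\chi(1+3\delta)<4, \tag{3.13}$$

*then Algorithm 2 converges linearly to $(x,y)$, with no requirement that the initial pair be close to it.*

*Proof.* Let $R_i(u)=F(x_i+u)-F(x_i)-A_iu$. By (2.4) and (2.7), $\|R_i(u)\|_{H_i^{-1}}\le\nu\|u\|_{H_i}$. Since $F$ is Lipschitz,

$$(A_j-A_i)u=\lim_{t\to\infty}t^{-1}\big(R_i(tu)-R_j(tu)\big).$$

Taking the inner product with $u$ gives $H_j\le\chi^2H_i$ for all $i,j$. The same identity then gives $\|(A_j-A_i)u\|_{H_j^{-1}}\le2\nu\chi\|u\|_{H_i}$.

The right-hand side of (3.2) equals $r=(A_{i+1}-A_i)d_i-R_i(w_i+d_i)$. Consequently

$$\|r\|_{H_{i+1}^{-1}}\le\nu\chi(1+3\delta)b_i,\qquad \|d_i\|_{H_{i+1}}\le\chi\delta b_i.$$

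So (3.5) holds with $e=0$ and $\varepsilon=0$, once $\delta$ and $\omega$ are replaced by

$$\tilde\delta=\chi\delta,\qquad \tilde\omega=\frac{\nu\chi(1+3\delta)}{1+\chi\delta}.$$

For these values, $D>0$ is exactly (3.13). Lemma 3.3 applies, and the summation argument in the proof of Theorem 3.5 completes the proof. □

**Remark 3.9.** Suppose that the matrix is frozen and that (2.7) holds at every base point. Letting $u\to0$ gives (2.6) with $\omega=\alpha\omega_0$. In this case (1.2) implies (1.3) with $\lambda=1$. Indeed, (1.2) forces $\theta<1$ and $\omega_0<1/2$, and the definition of $\theta$ gives $\alpha\le(1-\theta^2/2)^{-1/2}\le1+\theta/2$. Therefore

$$2\alpha\omega_0+1\le2\omega_0+1+\frac\theta2\le2\omega_0+\frac2{2-\theta}.$$

**Remark 3.10.** For small $\gamma$, the factor in [17, (3.23)] can be smaller than our $\rho$. For symmetric Jacobians satisfying (3.4), with $\lambda=1$ and $\mu=1-\gamma$, a factor of that form also holds globally.

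To see this, let $\sigma=\omega+\delta+\omega\delta$ and $R=(A_i-J)w_i-Jd_i$, with $J$ as in Lemma 3.2. Then $\|R\|_{A_{i+1}^{-1}}\le\sigma b_i$, and

$$A_{i+1}w_{i+1}=R-B^Tp_i,\qquad \eta_{i+1}=\big(I-Q_B^{-1}(BA_{i+1}^{-1}B^T+C)\big)p_i+Q_B^{-1}BA_{i+1}^{-1}R.$$

The triangle inequality, used as in [5, 17], gives

$$\begin{pmatrix}b_{i+1}\\ \|p_{i+1}\|_{Q_B}\end{pmatrix}\le\begin{pmatrix}\sigma&1\\ \sigma(1+\delta)&\gamma+\delta\end{pmatrix}\begin{pmatrix}b_i\\ \|p_i\|_{Q_B}\end{pmatrix}.$$

The spectral radius of this matrix is the expression [17, (3.23)] with $\theta=\sqrt{2\gamma}$ replaced by the smaller number $\gamma$.

## 4. A test problem

Li, Huang and Li [17] observed convergence from the zero vector, with nearly constant iteration counts, on an example taken from [13]. We verify our hypotheses for this example analytically.

Let $m$ be even and $n=2m$. Let $T$ be the $m\times m$ matrix with ones on the first subdiagonal and superdiagonal and zeros elsewhere. The data are

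$$E=\begin{pmatrix}\frac52I-\frac14T&-I\\ -I&\frac52I-\frac14T\end{pmatrix},\qquad B=(0,\ 2I-T),\qquad C=\begin{pmatrix}I_{m/2}&0\\0&0\end{pmatrix},$$

$$F(\xi)=E\xi+\frac15\Big(\frac{\xi_j}{1+\xi_j^2}\Big)_{j=1}^n,\qquad Q_B=\tfrac54BB^T+C,\qquad A_i=F'(x_i).$$

We have $I\le E\le4I$, and the derivative of $t/(1+t^2)$ takes values in $[-1/8,1]$. Hence

$$\tfrac{39}{40}I\le E-\tfrac1{40}I\le F'(\xi)\le E+\tfrac15I\le\tfrac{21}5I.$$

It follows that $F'(\xi)-F'(\xi')\le\frac9{40}I\le\frac3{13}F'(\xi')$. By Lemma 3.1 we may take $\omega=3/13$, and $\alpha=1$ by symmetry.

The lower right block of $(E-\frac1{40}I)^{-1}$ is $k(Z)$, where $k(t)=t/(t^2-1)$ and $Z=\frac{99}{40}I-\frac14T$. The spectrum of $Z$ lies in $[79/40,119/40]$. On this interval $k$ is convex and decreasing, with $k(79/40)<0.69$ and $k(119/40)<0.38$. Thus

$$\tfrac5{21}BB^T\le BF'(\xi)^{-1}B^T\le0.69\,BB^T,$$

and (2.5) holds with $\mu=4/21$ and $\lambda=1$. This gives $D=(7-45\delta)/13$.

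By Theorems 3.4 and 3.5, Algorithm 1 converges from every initial pair, and so does Algorithm 2 when $\delta<7/45$. The factor $\rho$ does not depend on $m$. The Jacobians have condition number at most $56/13$, so three unpreconditioned conjugate gradient steps from zero give $\delta\le2(0.35)^3<7/45$.

On the other hand, (1.2) fails for this problem at every point. Let $u$ be the last coordinate vector of $\mathbb R^m$, and put $z=(2I-T)u$. Then

$$Cu=0,\qquad \|z\|^2=5,\qquad (Zz,z)=\tfrac{107}{40}\|z\|^2,\qquad (Q_Bu,u)=\tfrac{25}4.$$

Bounding $k$ by its chord gives

$$\big((BF'(\xi)^{-1}B^T+C)u,u\big)\le(k(Z)z,z)\le5\,(0.3\cdot0.69+0.7\cdot0.38)<\tfrac12(Q_Bu,u).$$

Hence $\gamma>1/2$ and $\theta>1$, which is incompatible with (1.2).
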